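# Complex Adam Can Take Exponential Time in Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove an exponential lower bound for the complex-valued Adam of Lorraine et al. (2021) with simultaneous updates. Fix $\beta_1\in\mathbb C$ and $\beta_2$ with $|\beta_1|^2<\beta_2<1$. Fix also a non-increasing step-size schedule that loses at most a factor of 10 over any $J$ steps, where $J$ depends only on $\beta_1,\beta_2$. We construct a smooth, strongly convex-strongly concave game with at most $N$ parameters and condition number at most $N^2$. On this game the method, given exact gradients, needs $e^{\Omega(N)}$ steps to halve its distance to the equilibrium. The same momentum without Adam's normalization needs only $O(N^4)$ steps. When Adam's damping constant is zero, we nearly match the lower bound with an $e^{O(N\log^2N)}$ upper bound.

## 1 Introduction

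Adversarial models are trained by several players following their own gradients, usually with Adam [2]. Most guarantees for learning in games concern simpler updates that are linear in the gradients.

Lorraine et al. [1] work on both sides of this gap. They show that a complex momentum coefficient makes simultaneous updates converge on bilinear zero-sum games. They then put a complex coefficient into Adam and improve BigGAN's inception score. They give no guarantee for this complex Adam, and leave open how Adam should be carried over to the complex setting.

We determine, up to logarithmic factors in the exponent, what guarantee is possible in *strongly monotone* games. These games have a unique equilibrium, which even gradient descent-ascent finds in polynomial time. For complex Adam with fixed momentum parameters, the worst case is exponential in the dimension, whatever the phase of the momentum.

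### Contributions

Our results assume simultaneous updates and fixed parameters with $|\beta_1|^2<\beta_2<1$. They include real $\beta_1$, and they extend to more general momentum filters.

- We construct zero-sum games on which complex Adam with a constant step size starts arbitrarily near the equilibrium and runs away at linear speed for exponentially many steps (Theorem 1).
- We deduce an exponential lower bound for every predetermined non-increasing schedule that does not drop too abruptly (Corollary 1).
- We prove a global upper bound for constant step sizes and small damping, with nearly the same exponent (Theorem 2).

## 2 Background

Let $g^0,g^1,\dots$ be the gradients seen by one coordinate, with $g^j=0$ for $j<0$. We study the following update, applied to all coordinates simultaneously:

$$
m^j=\sum_{k\ge0}h_kg^{j-k},\qquad v^j=\frac{1-\beta_2}{1-\beta_2^{j+1}}\sum_{k\ge0}\beta_2^k(g^{j-k})^2,
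$$

$$
u^j=\frac{m^j}{\sqrt{v^j}+\epsilon},\qquad \omega^{j+1}=\omega^j-\alpha_ju^j. \tag{Adam}
$$

Here $\alpha_j>0$, $\epsilon\ge0$ and $0/0=0$. Put $b=\sqrt{\beta_2}\in(0,1)$. We call $(h,\beta_2)$ *admissible* if

$$
h_0\ne0,\qquad \sum_kh_k=1,\qquad |h_k|\le Hq^k\ \text{ for some $H$ and some } 0<q<b.
$$

Complex Adam [1, Algorithm 2] has $h_k\propto\Re(\beta_1^k)$. We read its parameter update as using the freshly updated buffer, as in Adam and in [1, Algorithm 1]. The normalizing constant $\Re\frac1{1-\beta_1}$ is positive and can be absorbed into the step size. Thus every $|\beta_1|^2<\beta_2<1$ is admissible. The definition also covers the recurrently linked momentum of [1], whenever its impulse response is a positive multiple of such an $h$.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $(h,\beta_2)$. Unmarked norms are Euclidean.

### 2.1 Games and Schedules

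A game has joint-parameters $\omega\in\mathbb R^d$ and joint-gradient $\hat g(\omega)$. For a zero-sum game $\min_x\max_yf(x,y)$, we have $\hat g=(\nabla_xf,-\nabla_yf)$. All our games are strongly monotone and Lipschitz:

$$
\langle \hat g(\omega)-\hat g(\omega'),\omega-\omega'\rangle\ge\mu\|\omega-\omega'\|^2,\qquad \|\hat g(\omega)-\hat g(\omega')\|\le L\|\omega-\omega'\|.
$$

The condition number is $\kappa=L/\mu$, and the equilibrium $\omega^*$ is the unique zero of $\hat g$. With $D=\|\omega^0-\omega^*\|$, the *halving time* is the first $j$ such that $\|\omega^j-\omega^*\|\le D/2$.

A schedule is *$J$-regular* if $\alpha_i\le10\alpha_j$ whenever $i,j\ge J$ and $|i-j|\le J$. Constant steps, linear warm-up and $\alpha/(j+1)^\gamma$ with $0\le\gamma\le3$ are $J$-regular for every $J$. Geometric decay and step decay are $J$-regular if they lose at most a factor of 10 per $J$ steps.

### 2.2 Limitations of Existing Analyses

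**Local analyses:** Near an equilibrium, Adam linearizes to a momentum method with step size proportional to $\alpha/\epsilon$. This gives sharp local stability conditions [3]. It says nothing about how far the iterates travel once stability is lost.

**Oracle lower bounds:** Bounds that hold for all first-order methods [4] are linear in $\kappa$ on this class. They cannot detect a cost specific to Adam.

### 2.3 Coming up with the Construction

**The sign flow:** Adam resembles sign descent [5]. Along the flow $\dot\omega=-\operatorname{sgn}\hat g$, strong monotonicity makes $\|\hat g\|_1$ decrease. After start-up, Adam departs substantially from this flow only where a gradient coordinate is close to zero. We amplify these small departures.

**Prescribing the trajectory:** We choose the gradients first, compute Adam's response, and then fit a game to the result. This works if the gradient change and the parameter change are positively correlated between *every* two iterations.

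**One block per time scale:** A *ladder* of oscillators with doubling periods supplies this correlation over long intervals. Each doubling of the horizon costs only a constant number of coordinates. Over short intervals we use *springs*: a tiny gradient makes a resting coordinate jump by the order of a full step, and we then attach a slowly fading restoring force.

## 3 The Worst Case of Complex Adam

Proofs are in the Appendix.

### 3.1 Runaway Dynamics

**Theorem 1 (Runaway).** *For each admissible $(h,\beta_2)$ there are constants $J\ge2$ and $C$ with the following property. Take any $J$-regular schedule, $T\ge2J$, $D>0$ and $\epsilon\ge0$, and put*

$$
n=\log_2\frac{\sum_{J\le j<T}\alpha_j}{\min_{J\le j<T}\alpha_j}.
$$

*There are a two-player zero-sum game with $d\le Cn$ and $\kappa\le Cn^2$, and a starting point at distance $D$ from its equilibrium, such that (Adam) satisfies*

$$
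\|\omega^j-\omega^*\|\ge\tfrac23D\quad(0\le j\le T),\qquad 
\|\omega^j-\omega^*\|\ge\sum_{J\le i<j}\alpha_i\quad(2J\le j\le T).
$$

For a constant step size, $n\le\log_2T$. So the error can grow from arbitrarily small to $\alpha\,2^{\Omega(d)}$. For decaying schedules we can remove the dependence on the smallest step.

**Corollary 1 (Exponential lower bound).** *Take an admissible $(h,\beta_2)$, with $J$ as in Theorem 1, and let $N\ge C$. For every non-increasing $J$-regular schedule, $D>0$ and $\epsilon\ge0$, there is a zero-sum game with $d\le N$ and $\kappa\le N^2$ on which the halving time from some point at distance $D$ is at least $e^{cN}$.*

**Takeaway:** The schedule may be tuned with knowledge of $N$ and $D$. Even so, no fixed phase of $\beta_1$ gives a polynomial guarantee.

### 3.2 Can It Be Any Slower?

**Theorem 2 (Upper bound).** *Take an admissible $(h,\beta_2)$, a constant step size $\alpha$, and $0\le\epsilon\le\alpha L$. On every strongly monotone Lipschitz game, with any number of players, and for all $j\ge0$,*

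$$
\|\hat g(\omega^j)\|_1\le\Big(\|\hat g(\omega^0)\|_1-\frac{\mu\alpha j}{32}\Big)_++\alpha LE,\qquad E=\exp\big(Cd\log^2(2d\kappa)\big).
$$

Take $\epsilon=0$ and $\alpha=D/(2\kappa E)$. We have $\|\hat g(\omega^0)\|_1\le\sqrt d\,LD$ and $\mu\|\omega-\omega^*\|\le\|\hat g(\omega)\|_1$. So the distance is at most $D/2$ for all $j\ge64\sqrt d\,\kappa^2E$. Together with Corollary 1, this gives:

**Corollary 2.** *Take an admissible $(h,\beta_2)$, $\epsilon=0$, $N\ge C$ and a known initial distance $D$. The best non-increasing $J$-regular schedule for games with $d\le N$ and $\kappa\le N^2$ has worst-case halving time between*

$$
e^{cN}\quad\text{and}\quad e^{CN\log^2N}.
$$

### 3.3 Where Does the Slowdown Come From?

It needs both the normalization and the interaction between players.

**Proposition 1.** *Take an admissible $(h,\beta_2)$. With suitable constant step sizes:*

1. *The unnormalized update $\omega^{j+1}=\omega^j-\alpha m^j$ has halving time $O(\kappa^2)$.*
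2. *If $\hat g$ is the gradient of a single loss, (Adam) with $\epsilon=0$ has halving time $O(\kappa^2d^{3/2})$.*

### 3.4 Scope and Limitations

The hard game is chosen after the optimizer and its schedule, and we do not obtain a quadratic example. The constants are large and depend on $(h,\beta_2)$, so we do not rule out letting $\beta_2\to1$ with the horizon. We handle $\epsilon>0$ by scaling up the loss, so we also do not rule out tuning $\epsilon$ to the scale of the game.

Both players use the same optimizer and update simultaneously. Our results do not cover alternating updates, or the per-player settings of the BigGAN experiment in [1].

## 4 Related Work

**Adam in games:** The closest theoretical work is by Feng et al. [3]. For real momentum, they characterize local convergence in zero-sum games and show that it fails on bilinear games. Barazandeh et al. [6] report numerically that simultaneous Adam misses the solution of a strongly convex-strongly concave problem. Dou and Li [7] prove polynomial rates for a modified method with extragradient steps and a non-decreasing second moment. We know of no earlier superpolynomial lower bound for Adam with exact gradients on strongly monotone games.

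**Adam in minimization:** The counterexamples of Reddi et al. [8] use changing or random losses. Zhang et al. [9] prove convergence to a neighborhood of critical points when $\beta_2$ is large enough for the problem class. Our lower bound uses one fixed game and no noise.

**Techniques:** Prescribing a trajectory and then interpolating it is the approach of Goujaud et al. [10] to heavy-ball counterexamples. Lemma 2 is a finite, smoothed form of the representations of monotone operators by Krauss [11] and Fitzpatrick [12]. The chain in Appendix A.5 follows Nesterov's domino argument, as used in [4]. The identity in Appendix A.4 is a two-point form of the IMS localization formula [13].

## 5 Conclusion

On strongly monotone games, complex momentum has a polynomial halving time. With fixed admissible parameters, simultaneous updates and a regular non-increasing schedule, Adam's normalization makes the worst case exponential. It remains open whether this can happen on quadratic games or with alternating updates.

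## A Supporting Results

For two indices $s,t$, we write $\delta z$ for the value of $z$ at $t$ minus its value at $s$.

### A.1 Adam in One Coordinate

**Lemma 1.** *There are $U\ge1$ and $c_0\in(0,1]$ such that, for every scalar gradient sequence:*

*(a) $|u^j|\le U$. If $g^j=\dots=g^{j-\ell+1}=0$, then $|u^j|\le U(q/b)^\ell$.*

*(b) $|g^j|\,|u^j-\operatorname{sgn}g^j|\le U\big(\epsilon+\sum_{k\ge0}b^k|g^{j-k}-g^{j-k-1}|\big)$.*

*(c) If $\epsilon=0$, $g^j\ne0$ and $\sum_{k\ge1}b^k|g^{j-k}|\le c_0|g^j|$, then $|u^j|\ge c_0$.*

*Proof.* (a) For $\ell\ge0$, Cauchy–Schwarz gives

$$
(m^j)^2\le H^2\sum_{k\ge\ell}(q/b)^{2k}\cdot\sum_{k\ge0}b^{2k}(g^{j-k})^2.
$$

The last sum is at most $v^j/(1-b^2)$.

(b) Let $\Delta=\sum_{k\ge1}b^k|g^{j-k}-g^j|$. Then $|m^j-g^j|\le H\Delta$. Also, $v^j$ is a weighted mean of the $(g^{j-k})^2$ with weights at most $b^{2k}$. Minkowski's inequality therefore gives $\big|\sqrt{v^j}-|g^j|\big|\le\Delta$. Now use (a), the identity

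$$
|g^j|u^j-g^j=\big(|g^j|-\sqrt{v^j}-\epsilon\big)u^j+(m^j-g^j),
$$

and $(1-b)\Delta\le\sum_{k\ge0}b^k|g^{j-k}-g^{j-k-1}|$, enlarging $U$ as needed.

(c) Here $|m^j|\ge(|h_0|-Hc_0)|g^j|$ and $\sqrt{v^j}\le(1+c_0)|g^j|$. Take $c_0$ small. ∎

### A.2 From Trajectories to Games

**Lemma 2.** *Let $\sigma>0$, and suppose finitely many pairs $(\omega_i,g_i)$ satisfy*

$$
\langle\delta g,\delta\omega\rangle-\sigma\big(\|\delta g\|^2+\|\delta\omega\|^2\big)\ge0 \tag{1}
$$

*for every two indices. Then there is a zero-sum game with $\kappa\le1+\sigma^{-2}$ and $\hat g(\omega_i,\omega_i)=(g_i,g_i)$ for all $i$.*

*Proof.* Put $p_i=g_i-\sigma\omega_i$ and $z_i=\omega_i-\sigma p_i$. By (1), $\langle\delta p,\delta\omega\rangle\ge\sigma\|\delta g\|^2\ge0$. Expanding $\|\delta p+\sigma\delta\omega\|^2$ then gives $\|\delta g\|\ge\|\delta p\|$. Hence $\langle\delta p,\delta z\rangle\ge0$.

For $a$ in the probability simplex, write $\bar p=\sum a_ip_i$ and $\bar z=\sum a_iz_i$. Define

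$$
\Psi(x,y)=\max_a\Big\{\sum_ia_i\langle p_i,x-z_i\rangle-\frac\sigma2\|\bar p\|^2-\frac1{2\sigma}\|y-\bar z\|^2\Big\}.
$$

The maximand is affine in $x$ and jointly concave in $(a,y)$, so $\Psi$ is convex-concave. By strict concavity of the quadratic terms, all maximizers share the same $(\bar p,\bar z)$. Danskin's theorem gives

$$
F:=(\nabla_x\Psi,-\nabla_y\Psi)=\big(\bar p,\ (y-\bar z)/\sigma\big).
$$

The derivative of the maximand in $a_i$ is

$$
\langle p_i,x-z_i-\sigma\bar p\rangle+\langle z_i,y-\bar z\rangle/\sigma.
$$

Adding the first-order optimality conditions at two points $w=(x,y)$ gives $\langle\delta F,\delta w-\sigma\delta F\rangle\ge0$. So $F$ is monotone and $1/\sigma$-Lipschitz.

At $x=y=\omega_t$ and $a=e_t$, the derivative in $a_i$ equals $\langle z_t,p_t\rangle-\langle p_t-p_i,z_t-z_i\rangle$. This is largest for $i=t$. Thus $e_t$ is a maximizer and $F(\omega_t,\omega_t)=(p_t,p_t)$. Take $f=\Psi+\frac\sigma2(\|x\|^2-\|y\|^2)$. ∎

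### A.3 Long Intervals: The Ladder

In A.3 and A.4 we take $\epsilon=0$ and build blocks of coordinates that start at the origin and receive zero gradients before iteration $J$. We relabel iteration $J$ as time $0$, which does not affect Lemma 1. For $0\le s<t\le T-J$, put

$$
\tau_j=\sum_{0\le i<j}\alpha_i,\qquad\lambda=\tau_t-\tau_s,\qquad\bar\alpha=\max_{s\le r<t}\alpha_r.
$$

We require $10^{1/J}\le b^{-1/4}$. Regularity then gives

$$
\alpha_i\le10\,b^{-|i-j|/4}\alpha_j\qquad(i,j\ge0). \tag{2}
$$

No constant in these two subsections depends on $J$, which is chosen last.

**Lemma 3.** *There is a gradient sequence in dimension $O(n)$ with $g^0=0$ such that, for all $s<t$,*

$$
\|\delta g\|_\infty\le4\lambda,\qquad\langle\delta g,\delta\omega\rangle\ge c_1\lambda^2-C_1\bar\alpha^2,
$$

*where $c_1,C_1>0$ are constants.*

*Proof.* Set $A=640$, $M=32A$ and $p=2M+4$. Define $p$-periodic functions by their values on $[-p/2,p/2]$:

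$$
\psi(x)=-|x|,\qquad\nu(x)=(1-|x-1|)_+,\qquad\chi(x)=\operatorname{sgn}(x)\min\{|x|,1,p/2-|x|\}.
$$

The *levels* $P$ are the powers of two in $[\alpha_{\min}/(2A),\tau_{T-J}]$, where $\alpha_{\min}=\min_{0\le j<T-J}\alpha_j$. There are $O(n)$ levels, and each has coordinates $i=1,\dots,p$. For $\tau\ge0$, put $x_i=\tau/P-i-\frac12$ and

$$
a_P(\tau)=P\min\Big\{1,\Big(\frac{\tau}{AP}\Big)^2\Big\},\qquad 
G_{P,i}(\tau)=a_P(\tau)\Big(\nu(x_i)+\frac{\chi(x_i)}{4p}\Big),\qquad 
\Omega_{P,i}(\tau)=P\psi(x_i).
$$

The gradients are $g^j=G(\tau_j)$. Since $\Omega'=-\operatorname{sgn}G$ almost everywhere, $\Omega$ is the response of the sign flow. In each coordinate,

$$
|G'|\le2a_P'+2a_P/P\le4,\qquad|\delta G|\le4\min\{\lambda,a_P(\tau_t)\}. \tag{3}
$$

**Step 1: the sign flow.** Let $Y_P=\sum_i\delta G_{P,i}\,\delta\Omega_{P,i}$. We show that $\sum_PY_P\ge\lambda^2/M$.

The kernel $\sum_i\chi'(x-i)\psi'(y-i)$ is antisymmetric in $(x,y)$. Indeed, it is constant on integer cells, so we may take $x,y$ to be half-integers. Then substitute $i\mapsto x+y-i$ modulo $p$, and use that $\chi'$ is even and $\psi'$ is odd.

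Integrating this kernel over a square gives $\sum_i\delta\chi(x_i)\,\delta\Omega_{P,i}=0$. Also $\delta(a_P\chi)=a_P(\tau_s)\,\delta\chi+\chi|_t\,\delta a_P$, with $|\chi|\le1$ and $|\delta\Omega_{P,i}|\le\lambda$. So the $\chi$ terms contribute at least $-\lambda\,\delta a_P/4$ to $Y_P$.

The $\nu$ terms contribute

$$
a_P(\tau_s)\sum_i\nu(x_i)|_s\,(-\delta\Omega_{P,i})+a_P(\tau_t)\sum_i\nu(x_i)|_t\,\delta\Omega_{P,i}.
$$

The weights $\nu(x_i)$ sum to 1 and vanish unless $x_i\in[0,2]$ modulo $p$. At such a phase, $\Omega_{P,i}$ is within $2P$ of its maximum. So each sum is at least $-2P$, and

$$
Y_P\ge-4P^2-\lambda P/4. \tag{4}
$$

If $P\ge\lambda/M$, each phase advances by at most $p/2-2$. The first sum then equals $\lambda$. In the second, a coordinate with phase $x\in[0,2]$ at time $t$ has $\delta\Omega=|Px-\lambda|-Px\ge-\lambda+2(\lambda-2P)_+$. Hence

$$
Y_P\ge2a_P(\tau_t)(\lambda-2P)_+-\tfrac54\lambda\,\delta a_P\qquad(P\ge\lambda/M). \tag{5}
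$$

Put $Q=\min\{\lambda/8,\tau_t/A\}\ge\lambda/A$, and split the levels into three groups.

- For $P<\lambda/M$, (4) gives $Y_P\ge-\lambda P/2$. These levels total at least $-\lambda^2/M$.
- For $\lambda/M\le P\le\lambda/8$, (5) gives $Y_P\ge\lambda a_P(\tau_t)/4\ge0$. The level in $(Q/2,Q]$ belongs to this group and has $a_P(\tau_t)=P$. So the total is at least $\lambda Q/8$.
- For $P>\lambda/8$, note that $a_P'(\tau)$ equals $2\tau/(A^2P)$ if $P>\tau/A$, and zero if $P<\tau/A$. For almost every $\tau\le\tau_t$, summing over these levels gives $\sum a_P'(\tau)\le\min\{32\tau/(A^2\lambda),4/A\}\le32Q/(A\lambda)$. By (5), the total is at least $-40\lambda Q/A=-\lambda Q/16$.

Therefore $\sum_PY_P\ge\lambda Q/16-\lambda^2/M\ge\lambda^2/M$.

**Step 2: Adam's deviation in one coordinate.** Let $Z_P=P(\mathbb Z+\frac12)$ and $\rho(\tau)=\operatorname{dist}(\tau,Z_P\cup\{0\})$. Suppose $\rho(\tau_r)>0$. By (3), $|G'|\le4a_P(\tau_r)(1/\tau_r+1/P)$ on $[0,\tau_r]$. We also have

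$$
|G(\tau_r)|\ge a_P(\tau_r)\operatorname{dist}(\tau_r,Z_P)/(4pP).
$$

Lemma 1(b) and (2) give

$$
|u^r-\operatorname{sgn}G(\tau_r)|\le C\alpha_r\frac{1+P/\tau_r}{\operatorname{dist}(\tau_r,Z_P)}\le\frac{C\alpha_r}{\rho(\tau_r)}.
$$

The last step holds because either $\tau_r\ge P/4$ or $\operatorname{dist}(\tau_r,Z_P)\ge P/4$.

It follows that $|u^r-\operatorname{sgn}G(\tau)|\le C\sqrt{\alpha_r/\rho(\tau)}$ for every $r$ and every $\tau\in[\tau_r,\tau_{r+1}]$. If $\rho(\tau)\le2\alpha_r$, this follows from Lemma 1(a). Otherwise $G$ keeps its sign on $[\tau_r,\tau]$ and $\rho(\tau_r)\ge\rho(\tau)/2$. Integrating,

$$
|\delta\omega_{P,i}-\delta\Omega_{P,i}|\le C\sqrt{\bar\alpha}\,\Big(\frac{\lambda}{\sqrt{\tau_t}}+I_P\Big),\qquad I_P=\int_{\tau_s}^{\tau_t}\operatorname{dist}(\tau,Z_P)^{-1/2}d\tau. \tag{6}
$$

**Step 3: summing the deviations.** We multiply (6) by $|\delta G_{P,i}|$ and sum over coordinates. We claim the result is at most $C\sqrt{\bar\alpha}\,\lambda^{3/2}$, independently of the number of levels.

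Since $a_P(\tau_t)\le\min\{P,\tau_t^2/P\}$, (3) gives

$$
\sum_{P,i}|\delta G_{P,i}|\le C\sum_P\sqrt{\lambda a_P(\tau_t)}\le C\sqrt{\lambda\tau_t}.
$$

This handles the first term of (6).

For $P\le\lambda$, we have $I_P\le C\lambda/\sqrt P$ and $|\delta G_{P,i}|\le4P$. The products sum to at most $C\lambda^{3/2}$.

For $P>\lambda$, let $e_P$ be the distance from $[\tau_s,\tau_t]$ to $Z_P$. Then $I_P\le C\lambda/\sqrt{\lambda+e_P}$. If $P<P'$, the sets $Z_P$ and $Z_{P'}$ are at least $P/2$ apart. So among the levels with $e_P\le2^k\lambda$, all but the largest have $P\le2^{k+3}\lambda$. At most $k+4$ levels $P>\lambda$ can therefore have $e_P\le2^k\lambda$, and

$$
\sum_{P>\lambda}\lambda I_P\le C\lambda^{3/2}\sum_{k\ge0}(k+4)2^{-k/2}\le C\lambda^{3/2}.
$$

This proves the claim. Hence $\langle\delta g,\delta\omega\rangle\ge\lambda^2/M-C\sqrt{\bar\alpha}\,\lambda^{3/2}$. Young's inequality gives the lemma with $c_1=1/(2M)$. ∎

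### A.4 Short Intervals: The Springs

**Lemma 4.** *There is $c_2>0$ such that, for every $\zeta>0$, there are $K$ and $C_\zeta$ with the following property. If $J\ge2K$, there are gradient sequences in dimension $2K$, with $\|g^0\|$ arbitrarily small, such that for all $s<t$,*

$$
\|\delta g\|\le C_\zeta\lambda,\qquad\langle\delta g,\delta\omega\rangle\ge c_2\bar\alpha^2-\zeta\lambda^2.
$$

*Proof.* We choose constants $B,\eta,N_0,K$, in that order. Spring $r\ge0$ uses coordinate $r\bmod2K$ at times $r\le j<r+2K$. In that coordinate, write $x^j=\omega^j-\omega^r$ and $w_j=e^{-\eta(j-r)}$, and set

$$
g^r=\alpha_r/K,\qquad g^j=w_jx^j\ \ (r<j\le r+K),\qquad g^j=0\ \ (r+K<j<r+2K).
$$

For $r=0$ we allow any $g^0\in(0,\alpha_0/K]$. A coordinate receives zero gradients before its first use. We require $\eta B\le1$ and $e^\eta\le b^{-1/2}$.

**Step 1: each spring jumps and stays bounded.** We prove by induction on $r$ that

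$$
|x^{r+1}|\ge c_0\alpha_r,\qquad|x^j|\le B\alpha_r\quad(r\le j\le r+K). \tag{7}
$$

Earlier nonzero gradients in this coordinate occur at times $i\le r-K$ and have size at most $10B\alpha_i$. By (2), for large $K$,

$$
\sum_{k\ge1}b^k|g^{r-k}|\le CBb^{3K/4}\alpha_r\le c_0\alpha_r/K.
$$

The left side is zero for $r=0$. Lemma 1(c) gives the first claim in (7), and Lemma 1(a) gives $|x^{r+1}|\le U\alpha_r$.

Suppose the second claim holds up to time $j$, where $r<j<r+K$. Each step moves $x$ by at most $10U\alpha_r$, so

$$
|g^i-g^{i-1}|\le(10U+1)w_{i-1}\alpha_r\qquad(r<i\le j).
$$

The increments with $i\le r$ contribute at most $Cb^{j-r}\alpha_r\le Cw_j\alpha_r$ to the sum in Lemma 1(b). Dividing that inequality by $w_j$ gives

$$
|x^j|\,|u^j-\operatorname{sgn}x^j|\le C_2\alpha_r,
$$

with $C_2$ independent of $B,\eta,K$.

Set $B=C_2+10U$. If $|x^j|>C_2\alpha_r$, then $u^j$ has the sign of $x^j$, so $|x^{j+1}|\le\max\{|x^j|,10U\alpha_r\}$. Otherwise $|x^{j+1}|\le B\alpha_r$ directly. This proves (7).

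Summing over springs gives $\|g^j\|_1\le11B\alpha_j/\eta$. Since $\alpha_s,\alpha_t\le10\bar\alpha\le10\lambda$, the bound on $\|\delta g\|$ follows.

Now set $c_2=c_0^2/400$, and fix $\eta$ so that also $2500B^2\eta\le\zeta$.

**Step 2: pairs with $t-s>N_0$.** Here $|\langle\delta g,\delta\omega\rangle|\le C\bar\alpha\lambda/\eta$. We will take $K>N_0$, so regularity gives $\lambda\ge N_0\bar\alpha/10$. The required inequality holds once $N_0$ is large in terms of $\eta$ and $\zeta$.

**Step 3: pairs with $\ell=t-s\le N_0$.** Only springs $r\in[s-K,t]$ contribute. They occupy distinct coordinates, and all step sizes in this range are within a factor of 10 of $\bar\alpha$. Below, $o(\cdot)$ refers to $K\to\infty$ and is uniform over pairs and schedules.

*Springs with $s\le r\le t$.* There are at most $N_0+1$ of them. Each has $g^s=o(\bar\alpha)$ and $g^t=w_tx^t+o(\bar\alpha)$. At times in $[s,r)$, the last $K-N_0$ gradients in the coordinate vanish, so Lemma 1(a) gives $x^s=o(\bar\alpha)$. The contribution is therefore $w_t(x^t)^2+o(\bar\alpha^2)$. For $r=t-1$, (7) gives $w_t(x^t)^2\ge2c_2\bar\alpha^2$.

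*Springs with $t-K\le r<s$.* The contribution is

$$
(w_tx^t-w_sx^s)(x^t-x^s)=\big(\sqrt{w_t}\,x^t-\sqrt{w_s}\,x^s\big)^2-\big(\sqrt{w_s}-\sqrt{w_t}\big)^2x^sx^t.
$$

By (7), this is at least $-25B^2w_s\eta^2\ell^2\bar\alpha^2$. The weights $w_s$ sum to at most $1/\eta$, and $\ell\bar\alpha\le10\lambda$. So these springs total at least $-2500B^2\eta\lambda^2\ge-\zeta\lambda^2$.

*Springs with $s-K\le r<t-K$.* There are at most $N_0$ of them. Each has $g^t=0$ and $w_s\le e^{-\eta(K-N_0)}$, so together they contribute $o(\bar\alpha^2)$.

Taking $K$ large completes the proof. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* We return to the original time labels and first take $\epsilon=0$. Let $\theta>0$ be small. We concatenate four blocks, all starting at the origin.

**Ladder and springs.** Put $W=C_1/c_2$. Apply Lemma 4 with $\zeta=c_1/(2W)$ and a first gradient of norm at most $\theta$. Multiply the spring gradients by $W$, which leaves Adam's steps unchanged. Together with the ladder, this gives

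$$
\langle\delta g,\delta\omega\rangle\ge c_1\lambda^2/2\qquad(J\le s<t\le T),\qquad\lambda=\sum_{s\le r<t}\alpha_r. \tag{8}
$$

**Runners.** Let $k=200J$. Take $\lceil4U^2k\rceil$ coordinates whose gradient is $0$ before time $J$ and $\theta$ from time $J$ on. They do not affect (8).

Write $S_j=\sum_{J\le i<j}\alpha_i$. Lemma 1(b) gives $|u^j-1|\le Ub^{j-J}$ for $j\ge J$. By (2), each runner is therefore at distance at least $S_j-C\alpha_J$ from the origin, with $C$ independent of $J$. For $j\ge2J$ we have $S_j\ge J\alpha_J/10$.

We now fix $J$, meeting the earlier requirements, so large that this distance is at least $S_j/2$. The runner block then has norm at least $U\sqrt k\,S_j$ for $j\ge2J$.

**Chain.** On $\mathbb R^k$, run Adam on the field $((1+1/k)I-V)(z-z^*)$. Here $V$ shifts each coordinate to the next, $z^*_i\propto(1+1/k)^{-i}$, and $\|z^*\|=D':=D/\sqrt2$. This field is $1/k$-strongly monotone and 3-Lipschitz. So for $\sigma<1/(10k)$ it satisfies (1), strictly for distinct points.

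The first gradient is a nonzero multiple of $e_1$. By induction and Lemma 1(c), for $1\le j\le k$ the iterate $z^j$ is supported on the first $j$ coordinates and has $z^j_j\ne0$. In particular, $z^0,\dots,z^J,z^*$ are distinct. The first $2J=k/100$ coordinates carry at most a fraction $e^2/100$ of $\|z^*\|^2$. Hence $\|z^j-z^*\|\ge0.96D'$ for $j\le2J$.

**Distances.** Let $\omega^*$ equal $z^*$ in the chain and zero elsewhere. For $j\ge2J$, the chain is at distance at least $0.96D'-U\sqrt k\,S_j$ from $z^*$. Combining this with the runners gives

$$
\|\omega^j-\omega^*\|\ge0.96D'/\sqrt2>\tfrac23D'\quad(j\le T),\qquad\|\omega^j-\omega^*\|>S_j\quad(2J\le j\le T).
$$

**Interpolation.** Add the pair $(\omega^*,0)$ to the data, with index $*$. Outside the chain, we have $\|\delta g\|^2+\|\delta\omega\|^2\le Cn\lambda^2$ for $J\le s<t$, uniformly in small $\theta$. Choose $\sigma=c/n<1/(10k)$ so that, by (8), these blocks contribute at least $c_1\lambda^2/4$ to the left side of (1).

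At the indices $*,0,\dots,J-1$, these blocks have zero position and zero gradient. This differs from their data at time $J$ only by a gradient of norm $O(\theta)$. So for small $\theta$, (1) also holds strictly between any of these indices and any $t>J$.

For two indices in $\{*,0,\dots,J\}$, the chain contributes a positive amount independent of $\theta$. The other blocks contribute at least $-O(\theta^2)$. Thus (1) holds strictly for all pairs once $\theta$ is small.

Lemma 2 now gives a game with $d\le Cn$, $\kappa\le Cn^2$ and equilibrium $(\omega^*,\omega^*)$. By induction, Adam started at the origin has iterates $(\omega^j,\omega^j)$. All distances are multiplied by $\sqrt2$, which proves the theorem for $\epsilon=0$.

**Positive damping.** Feed the same finite gradient sequence to (Adam) with damping $\epsilon'>0$. The positions are continuous at $\epsilon'=0$, because $v^j=0$ forces $m^j=0$. The strict inequalities above therefore persist for some $\epsilon'>0$. Apply Lemma 2 to these data, and multiply the resulting loss by $\epsilon/\epsilon'$. ∎

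*Proof of Corollary 1.* Let $T=\lceil e^{cN}\rceil$. Let $T'\le T$ be largest such that $\alpha_j\ge\alpha_J/T^2$ for all $J\le j<T'$. For large $N$, regularity gives $T'\ge2J$.

Apply Theorem 1 with horizon $T'$. Since $n\le3\log_2T$, a small enough $c$ gives $d\le N$ and $\kappa\le N^2$. The distance is at least $\frac23D$ up to time $T'$, and at time $T'$ it is also at least $\alpha_J$.

Between $T'$ and $T$, the iterate moves by at most $U\sqrt d\,\alpha_J/T<\alpha_J/4$. It therefore keeps more than three quarters of its distance, and stays farther than $D/2$ from $\omega^*$. ∎

### A.6 Proof of Theorem 2

Write $g^j=\hat g(\omega^j)$. One step changes $g$ by at most $\alpha LU\sqrt d$ in Euclidean norm. In particular, $|g^0_i|\le|g^j_i|+j\alpha LU\sqrt d$. So Lemma 1(b) gives

$$
|g_i^j|\,|u^j_i-\operatorname{sgn}g^j_i|\le Ub^j|g_i^j|+C\alpha L\sqrt d. \tag{9}
$$

Rescale so that $\alpha=L=1$ and $\mu=1/\kappa$. Each step then changes $\|g\|_1$ by at most $Ud$.

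Choose an integer $\Gamma$ with $64Ud\kappa\le\Gamma\le Cd\kappa$. By (9), we can take it large enough that $|u^j_i-\operatorname{sgn}g_i^j|\le\Gamma^{-2}$ whenever $j\ge\Gamma$ and $|g^j_i|\ge\Gamma^5/2$.

For each *scale* $k\ge1$, let $\ell_k=\Gamma^{3k}$. Call a time $j$ *$k$-clean* if no $|g^j_i|$ lies in $[\ell_k/\Gamma,\Gamma^2\ell_k)$. These bands are disjoint, so each time is unclean for at most $d$ scales.

**Step 1: progress between clean times.** Let $\ell=\ell_k$. Suppose that $s\ge\Gamma$ and $t=s+\ell$ are both $k$-clean, and that $\|g^s\|_\infty\ge\Gamma^2\ell$. Each gradient coordinate changes by at most $\Gamma\ell$ on $[s,t]$.

A coordinate above the band at time $s$ keeps its sign and has $|\delta\omega_i+\ell\operatorname{sgn}g_i^s|\le\ell/\Gamma^2$. A coordinate below the band at time $s$ cannot cross it by time $t$, so it is below the band at time $t$ too. In both cases,

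$$
\delta g_i\,\delta\omega_i\le-\ell\,\delta|g_i|+3U\ell^2/\Gamma.
$$

At least one coordinate is above the band, so $\|\delta\omega\|\ge\ell/2$. Strong monotonicity gives $\ell^2/(4\kappa)\le-\ell\,\delta\|g\|_1+3Ud\ell^2/\Gamma$. Hence

$$
\delta\|g\|_1\le-\ell/(8\kappa). \tag{10}
$$

**Step 2: covering a window.** Put $k_0=\lceil\log_2\Gamma\rceil$ and $R=\ell_{8dk_0+1}$. Consider a window $[s,s+R)$ with $s\ge\Gamma$ and $\|g^s\|_1\ge2UdR$. Throughout it, $\|g^j\|_\infty\ge R$.

Split the scales $1,\dots,8dk_0$ into $k_0$ consecutive groups of size $8d$. We process one group per round, from largest to smallest. Initially the window is the only remaining interval.

Let $I$ be a remaining interval. By averaging, the current group contains a scale $k$ for which at most $1/8$ of the times in $I$ are unclean. The same then holds within some residue class modulo $\ell_k$. Cut $I$ at the times in that class.

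- Accept each block of length $\ell_k$ whose two endpoints are $k$-clean.
- Pass the other full blocks to the next round. Their total length is at most $|I|/4$.
- Discard the end pieces. Their total length is $\ell_k\le|I|/\Gamma^3$.

After $k_0$ rounds, the accepted blocks cover all but a fraction $4^{-k_0}+2\Gamma^{-3}\le2/\Gamma$ of the window. Each accepted block satisfies (10), and each other step adds at most $Ud$. Therefore

$$
\|g^{s+R}\|_1-\|g^s\|_1\le-\frac R{16\kappa}+\frac{2UdR}{\Gamma}\le-\frac R{32\kappa}.
$$

**Step 3: iterating.** A window that starts with $\|g\|_1<2UdR$ ends with $\|g\|_1<3UdR$. By induction on $r$,

$$
\|g^{\Gamma+rR}\|_1\le\max\{\|g^\Gamma\|_1-rR/(32\kappa),\ 3UdR\}.
$$

Accounting for the first $\Gamma$ steps and for one partial window, we get for every $j$

$$
\|g^j\|_1\le\big(\|g^0\|_1-j/(32\kappa)\big)_++4UdR.
$$

Finally, $\log(4UdR)=O(d\log^2(2d\kappa))$. Undoing the rescaling proves the theorem. ∎

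### A.7 Proof of Proposition 1

**Part 1.** Let $y^j=\omega^0-\alpha\sum_{i<j}\hat g(\omega^i)$. Suppose all iterates before time $j$ lie within $2D$ of $\omega^*$. Since $h$ sums to 1 and decays geometrically, $\|y^j-\omega^j\|\le C\alpha LD$. For $\alpha\le\mu/L^2$, the map $I-\alpha\hat g$ contracts by the factor $1-\alpha\mu/2$. Hence

$$
\|y^{j+1}-\omega^*\|\le(1-\alpha\mu/2)\|y^j-\omega^*\|+C\alpha^2L^2D.
$$

Take $\alpha=c\mu/L^2$. Induction gives $\|\omega^j-\omega^*\|\le(1-\alpha\mu/2)^jD+D/4$, which is at most $D/2$ after $O(\kappa^2)$ steps.

**Part 2.** Fix $j_0$ with $Ub^{j_0}\le1/2$. By (9) and smoothness, each step $j\ge j_0$ lowers the loss by at least $\alpha\|g^j\|_1/2-C\alpha^2Ld^{3/2}$.

Take $\alpha=cD/(\kappa d^{3/2})$. Before the halving time, $\|g^j\|_1\ge\mu D/2$, so each such step gains at least $\alpha\mu D/8$. At time $j_0$ the distance is at most $2D$, so the excess loss is at most $2LD^2$. The halving time is therefore $O(\kappa D/\alpha)=O(\kappa^2d^{3/2})$. ∎
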